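\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{The de Almeida--Thouless Line in Random Combinatorics:
the $2+p$--SAT case at small $p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $p\le 2/5$, random $2+p$--SAT has its satisfiability threshold at
$\alpha_c=1/(1-p)$ and has been expected to behave like 2--SAT. For all
sufficiently small $p>0$ and all $\alpha<\alpha_c$, we prove that a
replica symmetric solution gives the true entropy of satisfying
assignments if and only if it obeys the de Almeida--Thouless stability
condition. As $p\to0$, stability is lost inside the satisfiable phase, at
$1-\alpha/\alpha_c=\exp[-(1+o(1))\,\pi^2/\sqrt{6p}\,]$.
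\end{abstract}

\maketitle

\section{Introduction}

A random $2+p$--SAT formula on $N$ variables has $\alpha N$ clauses, a
fraction $p$ of length three and the rest of length two. The model serves
to compare the nature of a phase transition with the cost of solving
typical instances \cite{MZII,MZKST}. For $p\le2/5$ its threshold is
$\alpha_c=1/(1-p)$, as if the 3--clauses were absent \cite{AKKK}.
Monasson and Zecchina \cite{MZ} analysed this threshold within the
replica symmetric (RS) theory and placed the tricritical point between
$2/5$ and $0.416$. They took the agreement with \cite{AKKK} as a
confirmation of that theory for $p<2/5$, and left open the effect of
replica symmetry breaking on the set of solutions. A later variational
study \cite{BMW} predicted a single transition for $p<2/5$. It also
conjectured that symmetry breaking in the satisfiable phase is tied to a
discontinuous threshold.

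The basic test of the RS theory is its formula for the entropy of
solutions. This formula has been proved for 2--SAT \cite{2SAT} and for
$K$--SAT below the Gibbs uniqueness threshold \cite{MS,PULP}. For large
$K$, He, Li and Yang \cite{HLY} have determined where it fails, namely at
a crossing of two entropies. At positive temperature the free energy of
$K$--SAT is known to be given by the M\'ezard--Parisi variational formula
\cite{Pan}. For short clauses the cavity method suggests a mechanism
different from that of large $K$ \cite{MRS}: the RS solution should stay
exact until it becomes linearly unstable, in the sense of de Almeida and
Thouless \cite{AT} or of Kesten and Stigum \cite{KS}. Statements of this
kind are known for diluted spin glasses whose effective fields vanish
\cite{GT}, and for reconstruction on trees through nearly symmetric binary
channels \cite{BCMR}. In satisfiability the fields are random and
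unbounded, and the channels can be arbitrarily asymmetric.

In this paper we prove that linear stability is the exact criterion in
$2+p$--SAT, at every density below $\alpha_c$, provided $p$ is smaller
than an absolute constant. We also show that the instability does occur,
and compute its asymptotic position. The satisfiable phase thus contains a
second transition, contrary to the picture of \cite{BMW}. Its distance to
$\alpha_c$ vanishes faster than any power of $p$.

Section II states the result. Section III reduces it to two questions about
a random tree. These are answered in Section IV, which is the core of the
paper. The two bounds on the entropy are derived in the Appendices.

\section{Presentation of the model and of the result}

The formula has $\lfloor(1-p)\alpha N\rfloor$ clauses of length two and
$\lfloor p\alpha N\rfloor$ of length three. They are independent, and each
is uniform among clauses on distinct variables. Let $Z$ be the number of
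satisfying assignments. ``W.h.p.'' means with probability tending to one
as $N\to\infty$. We put
\begin{equation}
a=(1-p)\alpha ,\qquad b=\tfrac32\,p\alpha ,\qquad
\eps=1-a=1-\alpha/\alpha_c ,
\end{equation}
and always assume $0<\eps<1$ and $p\le1/4$, so that $b\le1/2$. Let
\[
\sigma(x)=\frac1{1+e^{-x}},\qquad f(x)=\ln(1+e^x),\qquad
f(x,x')=-\ln\big(1-\sigma(x)\sigma(x')\big).
\]

Locally the formula converges to the following random tree, with root $o$.
For each sign $\pm$, every node $v$ has, independently, Poisson$(a)$
clauses with one child and Poisson$(b)$ clauses with two children. The
node carries a bit $z_v$, equal to $1$ when its literal in the parent
clause is false. A $+$ clause of $v$ is violated when $z_v=0$ and all
children of the clause have bit $1$. A $-$ clause is violated when $z_v=1$
and all its children have bit $1$.

The effective field $X_v$ represents the log--odds of $z_v=1$ in the
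subtree of $v$. It obeys
\begin{equation}
X_v=U_+-U_- ,\qquad U_\pm=\sum_{\pm\text{ clauses }c\text{ of }v}u_c ,
\label{rs}
\end{equation}
where $u_c=f(X_w)$ if $c$ has one child $w$, and $u_c=f(X_w,X_{w'})$ if it
has two. An \emph{RS solution} is a probability law $\rho$ on $\mathbb R$
which is reproduced by (\ref{rs}) when the children's fields are
independent with law $\rho$. It is necessarily even. By Kolmogorov's
theorem the whole tree then carries fields obeying (\ref{rs}), those at
any given depth being independent with law $\rho$. Below, $X,X',X_i$ are
independent with law $\rho$, and $\sigma_i=\sigma(X_i)$.

The RS entropy \cite{MZII} and the stability parameter are
\begin{align}
B(\rho)&=\E\ln\big(e^{-U_+}+e^{-U_-}\big)-a\,\E\ln(1-\sigma_1\sigma_2)
-\tfrac43\,b\,\E\ln(1-\sigma_1\sigma_2\sigma_3),\label{bethe}\\
\lambda(\rho)&=\limsup_{n\to\infty}\Big[\E\sum_{v\text{ at depth }n}
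\Big(\frac{\partial X_o}{\partial X_v}\Big)^2\Big]^{1/n}.
\end{align}
The de Almeida--Thouless condition is $\lambda\le1$.

\begin{theorem}
There is $p_1>0$ such that, for $0<p<p_1$ and $0<\alpha<1/(1-p)$, RS
solutions exist, and each of them has the following properties.
\begin{enumerate}
\item[(a)] If $\lambda(\rho)\le1$, then $N^{-1}\ln Z\to B(\rho)$ in
probability.
\item[(b)] If $\lambda(\rho)>1$, there is $c>0$ such that w.h.p.\
$1\le Z\le e^{N(B(\rho)-c)}$.
\item[(c)] Let $\ell_*=\pi^2/\sqrt{6p}$. For every $\delta\in(0,1/2)$
there is $p_2(\delta)>0$ such that, when $p<p_2(\delta)$,
\[
\lambda(\rho)<1\ \text{ if }\ \eps\ge e^{-(1-\delta)\ell_*},\qquad
\lambda(\rho)>1\ \text{ if }\ \eps\le e^{-(1+\delta)\ell_*}.
\]
\end{enumerate}
\end{theorem}

We do not compute $p_1$. We neither use nor prove that $\rho$ is unique,
or that $\lambda$ crosses the value one only once in the interval left
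open by (c).

\section{Statistical mechanics analysis}

\subsection{The replica symmetric solution}

\begin{lemma}\label{exist}
RS solutions exist, satisfy $\E|X|<\infty$, and form a tight family as
$(a,b)$ ranges over $[0,1)\times[0,1/2]$.
\end{lemma}

\begin{proof}
Call a set of nodes containing $o$ a \emph{repair set} if every $+$ clause
of a member has a child in the set. Let $S$ be the least size of such a
set. Let $n_r$ be the least number of nodes it can have at depth $r$, and
$y_r=\Prob(n_r>0)$. Then
\[
y_{r+1}=1-e^{-ay_r-by_r^2},\qquad \E n_{r+1}\le(a+by_r)\,\E n_r .
\]
Since $1-e^{-y-y^2/2}<y$ for $y>0$, we have $y_r\to0$ uniformly in
$(a,b)$. Hence $S$ is uniformly tight.

For fixed $a<1$, choose $r$ with $\E n_r<1$. Explore $r$ generations
through $+$ clauses, keep a best choice of nodes, and start again from
those kept at depth $r$. These blocks form a subcritical branching
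process, and their sizes have all moments. So the total number of explored
nodes, which bounds $S$, has all moments.

We have $f(X_o)\le\ln2+U_+$ and $f(x,x')\le\min(f(x),f(x'))$. By induction
on $S$, every solution satisfies $f(X_o)\le S\ln2$. Finally, the even laws
for which $f(X)$ is stochastically below $S\ln2$ form a convex, weakly
compact set. The recursion (\ref{rs}) maps this set continuously into
itself, and Schauder's theorem gives a solution.
\end{proof}

\subsection{The linearised theory}

We have $f'(x)=\sigma(x)$ and
\[
d(x,x'):=\partial_xf(x,x')=\frac{\sigma(x)}{1+e^{x-x'}+e^{-x'}} .
\]
These derivatives have a probabilistic meaning, which we call the
\emph{slope rule}. Take a clause with independent literals and condition it
to be satisfied. Single out one literal, and let the others have prior
log--odds $x$ (and $x'$) of being false. The log--odds of the singled--out
literal is then lowered by $f(x)$, resp.\ $f(x,x')$. Switching it from
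true to false lowers the conditional probability that the literal with
field $x$ is false by $\sigma(x)$, resp.\ $d(x,x')$.

For bounded even functions $\chi$ and $j=1,2$, define
$P\chi(x)=\E\chi(x+X)$ and
\begin{equation}
T_j\chi(x)=\sum_\pm\Big\{a\,\sigma(\pm x)^j\chi(f(\pm x))
+2b\,\E\big[d(\pm x,X)^j\chi(f(\pm x,X))\big]\Big\}.
\end{equation}
Even measures act on the left: $(\Lambda T)(\chi)=\Lambda(T\chi)$. If one
clause of the root is singled out, the field due to the others still has
law $\rho$ (Mecke's formula). Therefore
\begin{equation}
\E\Big[\chi(X_o)\sum_{v\text{ at depth }n}
\Big(\frac{\partial X_o}{\partial X_v}\Big)^2\Big]
=\rho\big((T_2P)^n\chi\big).
\label{mecke}
\end{equation}

Put $e_k(x)=1-\cos kx$ and
$g(x)=\sum_\pm\E\,d(\pm x,X)\le\Prob(X>|x|/2)+2e^{-|x|/2}$. Since
$f(x)-x=f(-x)\le e^{-x}$, we have for $j=1,2$
\begin{equation}
|T_je_k(x)-a\,e_k(x)|\le Ck^2e^{-|x|/2}
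+Cb\,g(x)\min\{1,k^2(1+|x|)^2\}.
\label{ek}
\end{equation}

Suppose $\lambda\le1$. For $t<1$ we can define the finite even measure
\begin{equation}
\Lambda=c_t\sum_{n\ge0}t^n\,\delta_0(PT_2)^n
=c_t\delta_0+t\,\Lambda PT_2 ,
\label{Lambda}
\end{equation}
where $c_t>0$ is fixed by $(1-ta)\Lambda(1)=1$. Its mass is at most
$1/\eps$. For every even function $R$ with values in $[0,1]$,
\begin{equation}
\Lambda(PT_2R-R)\le\frac{1-t}{t\,\eps}\ \longrightarrow\ 0
\qquad(t\uparrow1).
\label{super}
\end{equation}

\begin{lemma}\label{endo}
If $\lambda\le1$, the fields are measurable functions of the tree.
\end{lemma}

This property is called endogeny in \cite{AB}.

\begin{proof}
Let $R(y)=\E\,{\rm Var}(\sigma(X_o+y)\mid{\rm tree})$. Given the tree, the
fields of the children are independent. The Efron--Stein inequality, the
slope rule and Mecke's formula give $R\le PT_2R$.

Suppose the fields are not determined by the tree, and let $y\ge0$.
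Consider the event that $o$ has exactly two clauses, both of sign $+$ and
with one child. On this event the defect in the Efron--Stein inequality is
a quarter of the mean square of the mixed second difference of
$\sigma(y+u_1+u_2)$ under resampling of $u_1$ and $u_2$. Its expectation
is continuous in $y$. It is positive because $\sigma$ is strictly concave
on $(0,\infty)$. So the even function $PT_2R-R\ge0$ is bounded away from
zero on compact sets.

On the other hand, (\ref{Lambda}) gives
$\eps\Lambda(e_k)\le\Lambda(1)\,[\rho(e_k)+\|T_2e_k-ae_k\|_\infty]$. By
(\ref{ek}) the bracket tends to zero with $k$. The measures $\Lambda$,
which have mass at least one, are thus tight as $t\uparrow1$. This
contradicts (\ref{super}).
\end{proof}

\subsection{Two criteria for the entropy}

Given the tree and its fields, broadcast bits from the root. Given $z_v$,
the children $w$ of a clause of $v$ receive independent
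Bernoulli$(\sigma(X_w))$ bits, conditioned on the clause being satisfied.
We say there is \emph{no reconstruction} if the two laws of the bits at
depth $n$, given $z_o=0$ and given $z_o=1$, almost surely approach each
other in total variation as $n\to\infty$ \cite{MM}.

\begin{proposition}\label{upper}
For every RS solution, $N^{-1}\ln Z\le B(\rho)+o(1)$ w.h.p. If
$\lambda(\rho)>1$, then $B(\rho)$ can be replaced by a strictly smaller
constant.
\end{proposition}

\begin{proposition}\label{lower}
If the fields are functions of the tree and there is no reconstruction,
then $N^{-1}\ln Z\ge B(\rho)-o(1)$ w.h.p.
\end{proposition}

The proofs are in Appendices A and B. The formula is satisfiable w.h.p.\
for $p\le2/5$ and $\alpha<1/(1-p)$ \cite{AKKK}, so Proposition \ref{upper}
gives part (b). It remains to prove (c), and to show that $\lambda\le1$
rules out reconstruction.

\section{Analysis of the critical region}

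Since $T_21\le T_11\le a+2b$, we have $\lambda<1$ when $\eps>2b$. Unless
stated otherwise we assume $\eps\le2b$ in this section. We let $p\to0$, so
that
\begin{equation}
a\to1,\qquad b=(1+o(1))\,\frac{\pi^4}{4\ell_*^2}.
\label{bl}
\end{equation}
All estimates are uniform in $\alpha$ and $\rho$. The constants $c,C>0$
are absolute, except in Lemma \ref{test} and its proof, where they may
depend on $\delta$.

\subsection{The order parameter near the threshold}

By (\ref{rs}), $\varphi(k):=\E e^{ikX}=e^{-\psi(k)}$, where
\[
\psi(k)=2a\,\E e_k(f(X))+2b\,\E e_k(f(X,X'))\in[0,6].
\]
Define $\omega>0$ by $\omega^2=2\,\E[f(X)f(-X)]$. By tightness,
$c\le\omega\le C$. The next lemma shows that the fields have Cauchy tails
over a wide range of scales.

\begin{lemma}\label{cauchy}
Let $\mu\ge\eps$ and $\ell=\ln(1/\mu)$, with $\ell\to\infty$ and
$\ell\le2\ell_*$. Then
\begin{equation}
\eps\psi+a(\psi-1+e^{-\psi})=\tfrac12a\,\omega^2k^2+O(k^4)
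+o\big((|k|+\mu)^2\big).
\label{psi}
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] $c(\mu+|k|)\le\mu+1-\varphi(k)\le C(\mu+|k|)$ for $|k|\le1$, and
$1-\varphi(k)\ge ce^{-|k|/2}$ for $|k|\ge1$;
\item[(ii)] $1-\varphi(k)=(\omega+o(1))|k|$ for $\mu\ll|k|\ll1$;
\item[(iii)] $g(x)\le Cw_\mu(x)$, where $w_\mu(x)=\mu+1/(1+|x|)$;
\item[(iv)] $x\,\Prob(X>x)=\omega/\pi+o(1)$ for $1\ll x\ll1/\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $f_\pm=f(\pm X)$, so that $f_+-f_-=X$. By symmetry,
\[
2\,\E e_k(f_+)=1-\varphi(k)+r(k),\qquad
r(k)=\E\big[e_k(f_+)e_k(f_-)+\sin kf_+\,\sin kf_-\big].
\]
Products of positive powers of $f_+$ and $f_-$ are bounded. Hence
$r(k)=\omega^2k^2/2+O(k^4)$ and $|r(k)|\le Ck^2$. The left side of
(\ref{psi}) equals $a\,r(k)+2b\,\E e_k(f(X,X'))$.

Let $K=\sup_k\psi(k)/(|k|+\mu)<\infty$. The truncation inequality for
characteristic functions gives $\Prob(|X|>x)\le CK(\mu+1/x)$. With
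$j=|k|+\mu$,
\[
\E e_k(f(X,X'))\le Cj^2\int_0^{1/j}x\,\Prob(f(X)>x)^2\,dx
\le Cj^2(1+K^2\ell).
\]
As $\psi-1+e^{-\psi}\ge c\psi^2$, we get $K^2\le C(1+b\ell K^2)$. But
$b\ell\to0$, so $K\le C$. This proves (\ref{psi}), (ii), (iii) and the
upper bound in (i). It also gives the lower bound in (i) when $|k|$ is
below a small constant.

For the remaining $k$, note that $\Prob(X=-i\ln2)\ge c^{i+1}/i!$ for
integers $i\ge0$. Thus $\psi(k)\ge c^{i+1}e_k(\ln(1+2^{-i}))/i!$. Take
$i=0$ if $|k|\le2$. Otherwise take $i=O(\ln|k|)$ such that
$|k|\ln(1+2^{-i})\in[1,2]$. This completes (i).

For (iv), pass to a subsequence on which $\omega$ converges. By (ii),
$x(1-\varphi(k/x))\to\omega|k|$. So the compound Poisson laws with L\'evy
measures $x\cdot{\rm Law}(X/x)$ converge to a Cauchy law. Their L\'evy
measures then converge, away from zero, to $\omega\,du/(\pi u^2)$.
\end{proof}

\subsection{Location of the instability}

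The operator $T_2P$ has a simple interpretation. A perturbation sitting at
field $x$ performs a Cauchy flight. It is damped at rate $\eps$, absorbed
near $x=0$, and duplicated by the 3--clauses at a rate of order $b/|x|$.
In the variable $\ln|x|$ this gives oscillations of half--period $\ell_*$.
Instability sets in when a half--period fits between $|x|=1$ and
$|x|=1/\eps$. We now prove this.

For $\chi\ge0$, put
\[
\widetilde T\chi(x)=T_1\chi(x)-\tfrac a2\,\sigma'(x)\min_\pm\chi(f(\pm x)).
\]
Since $\sigma-\sigma^2=\sigma'$, we have
$T_2\chi\le\widetilde T\chi\le T_1\chi$.

\begin{lemma}\label{test}
Fix $\delta\in(0,1/2)$ and let $p$ be small enough.
\begin{enumerate}
\item[(i)] Let $\mu=\max(\eps,e^{-(1-\delta)\ell_*})$. There is an even
function $\chi$ with $c\le\chi\le C$ and
$\widetilde TP\chi\le a(1+\mu)\chi-c\,b\,w_\mu$.
\item[(ii)] If $\eps\le e^{-(1+\delta)\ell_*}$, then $\lambda>1$.
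\end{enumerate}
\end{lemma}

\begin{proof}
In case (i) put $\gamma=\pi(1-\delta/2)$. In case (ii) put
$\gamma=\pi(1+\delta/2)$ and $\mu=2e^{-(1+\delta)\ell_*}$. In both cases
let
\[
\ell=\ln(1/\mu),\qquad s(x)=\min\{1,\ell^{-1}\ln(1+|x|)\},\qquad
F(s)=\cos\gamma(s-\tfrac12).
\]
The smoothed Green function satisfies, uniformly in $x$,
\begin{equation}
G(x):=\frac1\pi\int_0^\infty\frac{e^{-k^2/2}\cos kx}{\mu+1-\varphi(k)}\,dk
=\frac{\ell}{\pi\omega}\,\big(1-s(x)+o(1)\big).
\label{green}
\end{equation}
Indeed, by Lemma \ref{cauchy} the ranges $k<\ell\mu$ and $k>1/\ell$
contribute $O(\ln\ell)$, and between them the denominator is
$(\omega+o(1))k$. The same lemma gives $|G'|\le C$.

Define the signed measure
\[
V_0=-\frac{\pi\omega}{\ell}\Big[F'(0)\,\delta_0+
F''\Big(\frac{\ln|x|}{\ell}\Big)\,
\frac{{\bf 1}_{1\le|x|\le1/\mu}\,dx}{2\ell|x|}\Big].
\]
Let $V$ be its convolution with the standard Gaussian density, and let
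$\chi=G*V_0+F(1)$. By construction,
\begin{equation}
P\chi=(1+\mu)\chi-V-\mu F(1),\qquad |V|\le C/\ell,\qquad|\chi'|\le C/\ell.
\label{Pchi}
\end{equation}
We have $s(x-y)=\max(s(x),s(y))+o(1)$ unless $|x|/2<|y|<2|x|$, and this
exceptional set has $|V_0|$--measure $O(\ell^{-2})$. So (\ref{green})
gives, with $s=s(x)$,
\[
\chi(x)=F(1)-F'(0)(1-s)-\int_0^1\big(1-\max(s,s')\big)F''(s')\,ds'+o(1)
=F(s)+o(1).
\]
By (\ref{Pchi}) the same estimate holds for $P\chi$.

Call $\frac12\ln\ell\le|x|\le1/(\ell\mu)$ the middle range. There,
\begin{equation}
V(x)=\frac{\pi\omega}{2\ell^2|x|}\,\big(\gamma^2F(s)+o(1)\big).
\label{V}
\end{equation}
Let $x>0$ lie in this range. If $X>x+\sqrt x$, then $d(x,X)=1-o(1)$ and
$f(x,X)=x+O(1)$. If $X<x-\sqrt x$, then $d(x,X)\le e^{-\sqrt x}$. The
remaining event has probability $o(1/x)$ by Lemma \ref{cauchy}(iv). Also
$d(-x,X)\le e^{-x}$. By (\ref{bl}), the 3--clause term of $T_jP\chi$ in
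the middle range is therefore
\begin{equation}
\frac{2b\,\omega}{\pi|x|}\,(\chi(x)+o(1))=
\frac{\pi\omega}{2\ell^2|x|}
\Big(\frac{\pi^2\ell^2}{\ell_*^2}\,\chi(x)+o(1)\Big).
\label{three}
\end{equation}
This remains true if a constant is added to $\chi$.

(i) Here $F\ge F(1)>0$ on $[0,1]$. The 2--clause term of $T_1P\chi$ is
$aP\chi+O(e^{-|x|})$. For $|x|\le\ell$ the error is $o(e^{-|x|})$, because
$P\chi$ has slope $O(1/\ell)$ and oscillation $o(1)$ there. The term
subtracted in $\widetilde T$ is at least $ce^{-|x|}$. We insert
(\ref{Pchi}), recall that $b\le C/\ell^2$, and distinguish three ranges.

For $|x|<\frac12\ln\ell$, the subtracted term is at least $c\ell^{-1/2}$.
It dominates $V$, the 3--clause term and $bw_\mu$. In the middle range,
$\pi\ell/\ell_*\le\pi(1-\delta)<\gamma$, so $aV$ exceeds (\ref{three}) by
at least $c/(\ell^2|x|)$. This margin also absorbs the error $O(e^{-|x|})$
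when $|x|>\ell$. For $|x|>1/(\ell\mu)$, the terms $V$, $bg$, $bw_\mu$ and
$e^{-|x|}$ are all $o(\mu)$, and $\mu F(1)$ dominates them. This proves
(i).

(ii) Here $F(0)=F(1)<0$. Put $\chi_*=\chi+|F(1)|/2$, so that
$P\chi_*\ge(1+\mu)\chi_*-V$. On the set $\{\chi_*>0\}$, $s(x)$ stays in a
compact subinterval of $(0,1)$. On this set (\ref{V}) and (\ref{three})
give
\[
T_2P\chi_*-a(1+\mu)\chi_*\ge\frac{\pi\omega}{2\ell^2|x|}
\Big[\big(\pi^2(1+\delta)^2-\gamma^2\big)\chi_*
+\tfrac12\gamma^2|F(1)|+o(1)\Big]>0 .
\]
The positive part of $\chi_*$ therefore satisfies
$T_2P\chi_*^+\ge a(1+\mu)\chi_*^+$ everywhere. Moreover $\rho(\chi_*^+)>0$
by Lemma \ref{cauchy}(iv). So (\ref{mecke}) gives
$\lambda\ge a(1+\mu)\ge(1-\mu/2)(1+\mu)>1$.
\end{proof}

When $\mu=\eps$, part (i) and (\ref{mecke}) give $\lambda\le1-\eps^2$.
Part (c) of the Theorem is proved.

\subsection{Self--consistent equations for the boundary information}

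We turn to reconstruction, which is a nonlinear problem. An observation of
a bit is described by its densities $(p_0,p_1)$ under the two values of
the bit. Put
\[
H(\tau)=\int p_1^{1/2+i\tau}p_0^{1/2-i\tau},\qquad
h=1-H(0)=\tfrac12\int(\sqrt{p_1}-\sqrt{p_0})^2 .
\]
The transform $H$ is multiplicative over conditionally independent
observations. It is conjugated when $p_0$ and $p_1$ are exchanged.

The likelihood ratio of the bits at depth $n$ below a node converges as
$n\to\infty$, by the reverse martingale theorem. We attach to each node
the observation of this limit. From now on $H$ and $h$ refer to a node
with field $X$. There is no reconstruction exactly when $\bar h:=\E h$
vanishes.

The observation at a node is the product of those supplied by its clauses.
A clause supplies a pair $(q_0,q_1)$, where the index $1$ means that the
parent satisfies the clause. For one child with field $x$, we have
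$q_0=p_0$ and $q_1=\bar p:=\sigma(x)p_1+\sigma(-x)p_0$. For two children,
$q_1$ is the mixture of the products $p_z\otimes p'_{z'}$ with weights
$\sigma(\pm x)\sigma(\pm x')$, and $q_0$ is the same mixture conditioned
on $(z,z')\ne(1,1)$. These rules hold at finite depth and pass to the
limit by continuity.

For a 2--clause, let $H_+,h_+$ refer to $(p_0,\bar p)$, and let $H_-,h_-$
refer to $(p_1,\bar p)$, the pair obtained when the child's literal is
negated. For a 3--clause we write $H_3,h_3$. We write $H_3^{(1)}$ and
$H_3^{(2)}$ when only the first or only the second child is observed.

\begin{lemma}\label{hell}
Uniformly in the fields and in the observations of the children,
\begin{gather}
|1-H(\tau)|\le C(1+\tau^2)h,\qquad
|H(\tau)-H(0)|\le C|\tau|h\quad(|\tau|\le1),\label{H1}\\
h_\pm\le\sigma(\pm x)h,\qquad h_++h_-\le(1-\tfrac12\sigma'(x))h,\qquad
h_3\le d(x,x')h+d(x',x)h',\label{H2}\\
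|H_+(\tau)-H(\tau)|\le C(1+\tau^2)e^{-x/2}h\quad(x\ge0),\label{H3}\\
|H_3-H_3^{(1)}-H_3^{(2)}+1|\le C(1+\tau^2)^2hh'.\label{H4}
\end{gather}
\end{lemma}

\begin{proof}
Let $\Phi$ be continuous and homogeneous of degree one on the positive
quadrant. Suppose that $\phi(\xi)=\Phi(e^{-\xi/2},e^{\xi/2})$ and its first
two derivatives are bounded by $Ke^{|\xi|/2}$. Then
\[
|\phi(\xi)-\phi(0)\cosh(\xi/2)-2\phi'(0)\sinh(\xi/2)|
\le CK(\cosh(\xi/2)-1).
\]
Set $e^\xi=p_1/p_0$, multiply by $\sqrt{p_0p_1}$ and integrate. This gives
\begin{equation}
\Big|\int\Phi(p_0,p_1)-\Phi(1,1)\Big|\le CKh .
\label{taylor}
\end{equation}
The choices $\phi=e^{i\tau\xi}$ and $\phi=e^{i\tau\xi}-1$ give (\ref{H1}).
For (\ref{H3}) take $\phi=e^{i\tau\xi}(Y^{1/2+i\tau}-1)$ with
$Y=\sigma(x)+\sigma(-x)e^{-\xi}$. Both $|\sqrt Y-1|$ and $|Y'|/\sqrt Y$
are at most $e^{-x/2}e^{|\xi|/2}$, and $|Y''|=|Y'|\le Y$. So we may take
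$K=C(1+\tau^2)e^{-x/2}$.

For (\ref{H4}), note that in these coordinates $q_0$ and $q_1$ are convex
combinations of the functions $e^{\pm\xi/2\pm\xi'/2}$. Each derivative of
$\ln q_0$ and $\ln q_1$ is therefore bounded by an absolute constant. So
the derivatives of $q_1^{1/2+i\tau}q_0^{1/2-i\tau}$ of order at most two
in each variable are at most $C(1+\tau^2)^2e^{|\xi|/2+|\xi'|/2}$. Apply
(\ref{taylor}) in $\xi'$ and then in $\xi$.

The first bound in (\ref{H2}) is the joint convexity of $h$. For the
second,
\[
h-h_+-h_-=\int|\sqrt{\bar p}-\sqrt{p_0}|\,|\sqrt{p_1}-\sqrt{\bar p}|
\ge\sigma'(x)\int\frac{(p_1-p_0)^2}{4\max(p_0,p_1)}\ge\tfrac12\sigma'(x)h.
\]
For the third, couple the two mixtures by resampling $(z,z')$ only when it
equals $(1,1)$. By the slope rule the two bits change with probabilities
$d(x,x')$ and $d(x',x)$. Now use convexity, and the subadditivity of $h$
over products.
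\end{proof}

The law of $(X,p_0,p_1)$ is that of $(-X,p_1,p_0)$. So subadditivity,
Mecke's formula and (\ref{H2}) give, for every $\eps$ and every bounded
even $\chi\ge0$,
\begin{equation}
\E[h\,\chi(X)]\le\E[h\,\widetilde TP\chi(X)].
\label{hlin}
\end{equation}
This inequality is not sharp enough to reach $\lambda=1$, so we also need
an exact equation. Let
\[
\Theta(k,\tau)=2a\,{\rm Re}\,\E\big[e^{ikf(X)}(1-H_+(\tau))\big]
+2b\,{\rm Re}\,\E\big[e^{ikf(X,X')}(1-H_3(\tau))\big].
\]
At a node the fields add and the transforms $H$ multiply. The numbers of
clauses are Poisson, and the two signs contribute complex conjugate terms.
Hence
\begin{equation}
\E\big[e^{ikX}(1-H(\tau))\big]=\varphi(k)\,\big(1-e^{-\Theta(k,\tau)}\big).
\label{exact}
\end{equation}
The essential point is that $\Theta$ is real. The nonlinear part
$e^{-\Theta}-1+\Theta$ therefore has a sign. Since $|\Theta|\le6$, it lies
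between $c\Theta^2$ and $C\Theta^2$.

Suppose the observed bit has prior log--odds $y$. The variance of its
posterior mean is
\[
\sigma'(y)-\frac1{4\cosh(y/2)}\int\frac{\sqrt{p_0p_1}}{\cosh((y+\xi)/2)}
=\int e^{iky}(1-H(\tau))\,d\Omega ,\qquad
d\Omega=\frac{dk\,d\tau}{4\cosh\pi\tau\,\cosh\pi(k-\tau)} ,
\]
where we used $1/\cosh(y/2)=\int e^{i\tau y}d\tau/\cosh\pi\tau$. Let $R(y)$
be the expectation of this variance at the root when an extra field $y$
acts there, so that the prior log--odds is $X+y$. By (\ref{exact}),
$R(y)=\int e^{iky}\varphi\,(1-e^{-\Theta})\,d\Omega$.

Now observe the subtree of only one child, and sum the resulting variances
over the children. We compute the expectation in two ways. The posterior
mean of the root is an affine function of that of the child, so the slope
rule gives $PT_2R(y)$. The integral formula gives
$\int e^{iky}\varphi\,\Theta_{\rm lin}\,d\Omega$, where $\Theta_{\rm lin}$
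is $\Theta$ with $1-H_3$ replaced by $(1-H_3^{(1)})+(1-H_3^{(2)})$.
Consequently, for a finite even measure $\Lambda$ with Fourier transform
$\hat\Lambda$,
\begin{equation}
\Lambda(PT_2R-R)=\int\hat\Lambda\,\varphi\,(e^{-\Theta}-1+\Theta)\,d\Omega
-\int\hat\Lambda\,\varphi\,(\Theta-\Theta_{\rm lin})\,d\Omega .
\label{main}
\end{equation}
By (\ref{H4}) and the independence of the two children,
\begin{equation}
|\Theta-\Theta_{\rm lin}|\le Cb\,(1+\tau^2)^2\,\bar h^2 .
\label{excess}
\end{equation}

\subsection{Absence of reconstruction up to the stability line}

\begin{proposition}\label{norec}
If $p$ is small enough and $\lambda\le1$, then $\bar h=0$.
\end{proposition}

We use (\ref{main}) with the measure (\ref{Lambda}). Its Fourier transform
need not be positive everywhere. We show that it is positive at the
frequencies which carry most of $\Theta$.

\begin{proof}
Suppose $\lambda\le1$ and $\bar h>0$. Taking $\chi=1$ in (\ref{hlin})
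shows that $\eps\le2b$. Put $\ell=\ln(1/\eps)$, and let $\delta$ be a
small absolute constant, to be fixed in Step 1. Lemma \ref{test}(ii) gives
$\ell\le(1+\delta)\ell_*$. Inserting the function of Lemma \ref{test}(i)
in (\ref{hlin}) gives
\[
c_\delta\,b\,\E[h\,w_\mu(X)]\le\big(a(1+\mu)-1\big)\,\E[h\,\chi(X)].
\]
This is impossible if $\mu=\eps$. Hence
$\eps<\mu=e^{-(1-\delta)\ell_*}\le\eps^{1-2\delta}$. For small $p$ we
obtain
\begin{equation}
c\le b\ell^2\le C,\qquad
\bar n:=\E[h\,w_\eps(X)]\le\eps^{1-3\delta}\,\bar h .
\label{nbar}
\end{equation}
From here on we use Lemma \ref{cauchy} with $\mu=\eps$, and no constant
depends on $\delta$.

\emph{Step 1: the transform of $\Lambda$.} Let $\Lambda$ be the measure
(\ref{Lambda}) with $1-\eps\le t<1$. For $k\ge0$ put
\[
A(k)=(1-ta\varphi(k))\,\hat\Lambda(k),\qquad
D(k)=\int_0^k|\hat\Lambda(j)|\,dj .
\]
Testing (\ref{Lambda}) against $e_k$ gives
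$A(k)=1-t\,(\Lambda P)(T_2e_k-ae_k)$. The Fej\'er kernel gives
$(\Lambda P)([-r,r])\le CrD(1/r)$, and the total mass of $\Lambda P$ is at
most $1/\eps$. Summing over dyadic values of $r\ge1/k$, we find for
$0<k\le1$
\[
(\Lambda P)(e^{-|x|/2})\le CD(k)/k,\qquad
(\Lambda P)\big(\eps+\min(k,1/|x|)\big)\le C\ell\,(1+D(k)).
\]
So (\ref{ek}) and Lemma \ref{cauchy}(iii) yield
\begin{equation}
|A(k)-1|\le C(b\ell+k)(1+D(k))\qquad(0\le k\le1),
\label{A}
\end{equation}
and $|A(k)|\le Ck^2(1+D(1))$ for $k\ge1$. By Lemma \ref{cauchy}(i),
$D'\le C[1+(b\ell+k)D]/(\eps+k)$ on $[0,1]$. Since $b\ell^2\le C$,
Gronwall's inequality gives $D(k)\le C\ln(1+k/\eps)$ there.

For $\eta\in(0,1/2)$ and $k\le\eps^{1-\eta}$, the right side of (\ref{A})
is now at most $C\eta+o(1)$. Fix an absolute $\eta$ which makes it less
than $1/2$, and set $\delta=\eta/10$. With Lemma \ref{cauchy}(i) we
conclude that
\begin{equation}
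\hat\Lambda\ge0\ \text{ on }|k|\le\eps^{1-\eta},\qquad
\hat\Lambda\ge\frac c\eps\ \text{ on }|k|\le\eps,\qquad
\int|\hat\Lambda(k)|\,e^{-3|k|}dk\le C\ell .
\label{Lhat}
\end{equation}

\emph{Step 2: $\Theta$ at low frequency.} We have $Pe_k\le\psi(k)+e_k$.
For $|k|\le\eps$, the inequalities (\ref{hlin}) and (\ref{ek}) thus give
\[
\eps\,\E[h\,e_k(X)]\le C\bar h\,\big(\psi(k)+k^2+b\eps\big).
\]
By (\ref{psi}), $\psi(k)\le Ck^2/\eps+o(\eps)$ in this range. So
$\E[h\cos kX]\ge\bar h/2$ for $|k|\le c\eps$, and (\ref{exact}) gives
$\Theta(k,0)\ge\bar h/2$. By (\ref{H1}) and (\ref{H2}),
$|\Theta(k,\tau)-\Theta(k,0)|\le C|\tau|\bar h$ for $|\tau|\le1$. Hence
\begin{equation}
\Theta(k,\tau)\ge\bar h/4\qquad(|k|\le c\eps,\ |\tau|\le c).
\label{low}
\end{equation}

\emph{Step 3: $\Theta$ at high frequency.} By symmetry, the 2--clause term
of $\Theta$ equals
\[
a\,{\rm Re}\,\E\big[e^{ikf(X)}(1-H_+)+e^{ikf(-X)}(1-H_-)\big].
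\]
For $X\ge0$, (\ref{H1})--(\ref{H3}) show that the bracket differs from
$e^{ikX}(1-H)$ by at most $C(1+|k|)(1+\tau^2)e^{-|X|/2}h$. For $X<0$ the
same holds with the complex conjugate. The 3--clause term is at most
$Cb(1+\tau^2)\E[h\,g(X)]$ in absolute value. So (\ref{exact}) gives
\[
\big|\Theta-a\varphi\,(1-e^{-\Theta})\big|\le C(1+|k|)(1+\tau^2)\,\bar n .
\]
At $k=\tau=0$, where $\bar h=1-e^{-\Theta}$, this implies
$\bar h^2\le C\bar n$. Since $|\Theta|\le C(1+\tau^2)\bar h$, the nonlinear
term can be moved to the right side:
\begin{equation}
(1-a\varphi(k))\,|\Theta(k,\tau)|\le C(1+|k|)(1+\tau^2)^2\,\bar n .
\label{high}
\end{equation}

\emph{Step 4: the contradiction.} Integrating $(1+\tau^2)^4d\Omega$ over
$\tau$ gives at most $Ce^{-3|k|}dk$. Consider the first integral in
(\ref{main}). By (\ref{Lhat}) and (\ref{low}), the range
$|k|\le\eps^{1-\eta}$ contributes at least $c\bar h^2$. On the remaining
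range we use $|\hat\Lambda|\le1/\eps$, (\ref{high}) and Lemma
\ref{cauchy}(i). By (\ref{nbar}), its contribution is at most
\[
\frac{C\bar n^2}{\eps\cdot\eps^{1-\eta}}\le C\eps^{\eta-6\delta}\,\bar h^2
\]
in absolute value. The second integral is at most $Cb\ell\,\bar h^2$ in
absolute value, by (\ref{excess}) and (\ref{Lhat}). Altogether,
\[
\Lambda(PT_2R-R)\ge\big(c-C\eps^{2\eta/5}-Cb\ell\big)\,\bar h^2 .
\]
For small $p$ the right side is positive, and it does not depend on $t$.
This contradicts (\ref{super}).
\end{proof}

Lemma \ref{endo} and Propositions \ref{upper}, \ref{lower} and \ref{norec}
give part (a). This completes the proof of the Theorem.

\section{Conclusion}

At small $p$, the range of validity of the RS entropy of random
$2+p$--SAT is decided by one linear operator. The 3--clauses leave the
threshold where it is, but they amplify perturbations on every scale of the
Cauchy tail of the effective fields. The accumulation over scales produces
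the essential singularity $\exp(-\pi^2/\sqrt{6p})$.

The identity (\ref{main}) does not require $p$ to be small. Smallness was
used to control the sign of $\hat\Lambda$ and the term in which both
children of a 3--clause are observed. It remains open whether the stability
criterion is exact up to the tricritical point, or for 3--SAT. We also do
not determine the entropy in the unstable region.

\appendix

\section{Upper bound to the entropy}

We prove Proposition \ref{upper}. The idea of turning an instability into
a strictly better bound goes back to Toninelli \cite{Ton}. For diluted
models with uniform marginals, see \cite{CKPZ,Chart}.

Let $Z_\beta$ be the partition function with a factor $e^{-\beta}$ for
each violated clause. By Azuma's inequality,
\begin{equation}
\Prob(|\ln Z_\beta-\E\ln Z_\beta|>\eta N)\le2e^{-c(\eta,\beta)N}.
\label{azuma}
\end{equation}
The mean changes by $o(N)$ if the numbers of clauses are made Poisson, or
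if the literals of a clause are drawn independently.

\emph{Interpolation.} Take a bounded even function $v\ge0$ and a small
$\delta\ge0$. Give every field $X_i$ entering (\ref{bethe}) an independent
uniform sign $\zeta_i$, and put
\[
\varsigma_i=\sigma(X_i)+\delta\,\zeta_i\sqrt{v(X_i)}\,\sigma'(X_i)\in(0,1).
\]
Define $\mathcal P(m)$ from (\ref{bethe}) by replacing each $\sigma(X_i)$
by $\varsigma_i$, also inside $U_\pm$, and each $\E\ln Y$ by
$m^{-1}\E\ln\E_\zeta Y^m$. The method of \cite{FL,PT} gives
\begin{equation}
N^{-1}\ln Z\le\mathcal P(m)+o(1)\quad\text{w.h.p.}\qquad(0<m<1).
\label{interp}
\end{equation}
We recall the argument, since our clauses have two lengths.

Let $\alpha_2=a$, $\alpha_3=2b/3$ and $\theta=1-e^{-\beta}$. Add a state
index with Poisson--Dirichlet weights of parameter $m$, and draw the signs
$\zeta$ independently in each state. At time $t\in[0,1]$ and for $K=2,3$,
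take Poisson numbers of three kinds of factors. There are on average
$t\alpha_KN$ soft clauses, $(1-t)K\alpha_KN$ factors
$1-\theta z\varsigma_1\cdots\varsigma_{K-1}$, and $t(K-1)\alpha_KN$ factors
$1-\theta\varsigma_1\cdots\varsigma_K$. Here $z$ indicates that a uniform
literal is false. The $t$--derivative of $N^{-1}$ times the mean
log--partition function is
\[
-\sum_K\alpha_K\sum_{n\ge1}\frac{\theta^n}n\,
\E\big\langle x_n^K-Kx_ny_n^{K-1}+(K-1)y_n^K\big\rangle\le0 .
\]
In this formula $x_n\ge0$ is the fraction of literals false in all of $n$
replicas, and $y_n\ge0$ is the mean product of $\varsigma$ over their $n$
states. Both endpoints are evaluated by the identity
$\E\ln\sum_jw_jY_j=m^{-1}\ln\E Y^m$, valid for Poisson--Dirichlet weights
$w_j$ and independent copies $Y_j$ of $Y$. Now use $Z\le Z_\beta$ and
(\ref{azuma}), and let $\beta\to\infty$. Each term converges monotonically
to a finite limit, because $\E|X|<\infty$. This proves (\ref{interp}).

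For $\delta=0$ we get the RS bound. For any $\delta$ we have
$\mathcal P(1)=B(\rho)$, by multilinearity. It remains to make
$\mathcal P'(1)$ positive when $\lambda>1$.

\emph{The derivative at $m=1$.} Up to a constant factor, each of the three
quantities $Y$ is the probability that a small system is satisfied. The
system is a variable with its clauses, a single 2--clause, or a single
3--clause. Its leaf bits $z_i$ are independent Bernoulli$(\varsigma_i)$.
At $m=1$, the derivative of $m^{-1}\ln\E_\zeta Y^m$ is the relative
entropy, with respect to the uniform law, of $\zeta$ conditioned on
satisfaction. We may differentiate under $\E$, since $|\ln(Y/\E_\zeta Y)|$
is at most a constant times the number of leaves.

This relative entropy is the sum of those of the single $\zeta_i$, plus the
relative entropy $I\ge0$ of the joint law with respect to the product of
its marginals. The single--sign terms cancel in $\mathcal P'(1)$. Indeed,
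by Mecke's formula and (\ref{rs}), a clause of the variable has the same
statistics as a single clause. Leaves of 2--clauses have weight $2a$ on
both sides, and leaves of 3--clauses have weight $4b$.

Conditioned on satisfaction, the bits have their law at $\delta=0$. Given
the bits, the $\zeta_i$ are independent with means
$\delta\sqrt{v(X_i)}\,(z_i-\sigma_i)$. Hence
\[
I=\frac{\delta^4}2\sum_{i<j}v(X_i)v(X_j)\,{\rm Cov}(z_i,z_j)^2+O(\delta^5),
\]
uniformly in the fields, for a given number of leaves.

Let $\nu=v\rho$, $W=\nu T_2$ and
$\langle\nu_1,\nu_2\rangle=\iint\sigma'(x+y)^2\,\nu_1(dx)\nu_2(dy)$. For
leaves in two different clauses of the variable, the covariance is
$\pm\sigma'(X_o)$ times the two slopes. These pairs contribute
$\frac12\langle W,WP\rangle$ to the expected sum. Pairs within one clause
have total weight $-a$ for 2--clauses and $2b-4b$ for 3--clauses. By the
slope rule they contribute $-\frac12\langle W,\nu\rangle$. Using Fatou's
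lemma for the variable term, we get
\begin{equation}
\liminf_{\delta\to0}\delta^{-4}\mathcal P'(1)\ge
\tfrac14\,\langle\nu T_2,\ \nu T_2P-\nu\rangle .
\label{Q}
\end{equation}

\emph{Choice of $v$.} Take $1/\lambda<t<1$ and
$\nu=\sum_{j=0}^nt^j\rho(T_2P)^j$. By (\ref{mecke}), $\nu$ has an even
density $v$ with respect to $\rho$. Its mass $M_n$ tends to infinity with
$n$, and $\nu T_2P\ge(\nu-\rho)/t$. In particular
$\nu(T_21)\ge(M_n-1)/t$. The function $T_21$ is bounded, and is at most
one outside a compact set. So $\nu$, and with it $\nu T_2$, gives mass at
least $cM_n$ to a fixed compact set. The right side of (\ref{Q}) is thus
at least $cM_n^2-CM_n$, which is positive for large $n$. It is continuous
in $v\in L^1(\rho)$, so $v$ may be truncated to a bounded function. For
small $\delta$, and then $m$ slightly below one, we have
$\mathcal P(m)<B(\rho)$. \qed

\section{Lower bound to the entropy}

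We prove Proposition \ref{lower}. We first show that, for every $\beta$,
\begin{equation}
\liminf N^{-1}\E\ln Z_\beta\ge B(\rho).
\label{soft}
\end{equation}
The method is a comparison with a planted model, as in \cite{CKPZ}. Because
the marginals are not uniform, we plant inside the configuration model
with prescribed local types of Bordenave and Caputo \cite{BC}.

\emph{The field on the tree.} The fields are functions of the tree, so
they define messages along both directions of every edge of the limiting
factor tree. These messages define a Markov field. Each edge carries the
value of a literal. Each vertex, variable or clause, has a local law on
the bits of its edges, together with its own value if it is a variable.
Per variable,
\begin{equation}
B(\rho)=\E\Big[\sum_{\rm vertices}{\rm entropy}
-\sum_{\rm edges}{\rm entropy}\Big].
\label{ent}
\end{equation}
To see this, write each local law as a normalised product of messages. The
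logarithms of the messages cancel, and the normalisations give
(\ref{bethe}). All terms are integrable because $\E|X|<\infty$.

\emph{Types.} Draw the literals independently. Given degrees and signs, the
factor graph is then a uniform sign--respecting matching of half--edges.
Fix $r$. The type of an edge consists of its sign and of the two depth--$r$
trees seen from it in the universal cover. Rematching half--edges of equal
type preserves all types, by induction on the depth. So, given the types
at every vertex, the matching is uniform within each type. We condition on
these data, whose frequencies converge in probability to those of the
tree. Let $n_\kappa$ be the number of edges of type $\kappa$.

Let $q_\kappa$ be the conditional expectation of the edge law on the tree,
given the type $\kappa$. Give each vertex the conditional expectation of
its local law, given the types of its edges. Then pass each half--edge bit
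through an independent binary channel that changes its marginal to
$q_\kappa$ with the least probability of a flip. The \emph{state} of a
vertex records its bits before and after these channels. Below, $z_e$ is
the bit of the half--edge $e$ after the channel.

By martingale convergence, as $r\to\infty$ the density of flips tends to
zero, and the Markov field of these states converges to the true one on
every fixed ball. The value of (\ref{ent}) for the states is at least
$B(\rho)-o_r(1)$.

\emph{Two ways to build the matching.} Fix $\eta>0$. Call $\kappa$ active
if $\eta\le q_\kappa(1)\le1-\eta$. In the \emph{null} process, each pair of
free half--edges on opposite sides, with the same active type $\kappa$, is
joined at rate $1/n_\kappa$ until time $1/\eta$. Completing the result
uniformly gives the uniform matching. The fraction of half--edges left
free tends to zero when $N\to\infty$, $r\to\infty$ and $\eta\to0$, in this
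order.

In the \emph{planted} process we first draw independent states at all
vertices. The rate of a pair $e,e'$ is then multiplied by
\[
\frac{{\bf 1}\{z_e=z_{e'}\}}{q_\kappa(z_e)}=1+\bar z_e\bar z_{e'},
\]
where $\bar z$ is the bit normalised to mean zero and variance one. By the
law of large numbers, for each fixed active type and each value of the
bit, a fraction $1/(1+t)+o(1)$ of the half--edges is free at time $t$.
Partners are uniform among half--edges with the same type and bit. So the
local limit at time $t$ is the tree with its Markov field of states, with
edges deleted independently of the states.

Given the states, the likelihood ratio of a planted trajectory up to time
$t$, relative to the null process, is
\begin{equation}
\prod_{\text{joined }e,e'}\frac{{\bf 1}\{z_e=z_{e'}\}}{q_\kappa(z_e)}\ 
\exp\Big(-\int_0^t\sum_{\kappa\text{ active}}
\frac{\Delta_\kappa\Delta'_\kappa}{n_\kappa}\,dt'\Big).
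\label{LR}
\end{equation}
Here $\Delta_\kappa$ and $\Delta'_\kappa$ are the sums of $\bar z$ over the
free half--edges of type $\kappa$ on the two sides. For each fixed type
they are $o(N)$ w.h.p., uniformly in time. They are always at most
$n_\kappa/\sqrt\eta$ in absolute value, and finitely many types cover all
but an arbitrarily small fraction of the edges. So the exponent is $o(N)$.
It changes by $o(1)$ when the states in a typical ball of fixed radius are
changed. Given the trajectory and the states outside such a ball, the
states inside therefore have the conditional law of the Markov field, up
to $o(1)$.

\emph{Relative entropy.} Let $\langle\cdot\rangle_t$ be the posterior mean
given the trajectory up to time $t$. When the states are hidden, the
planted rates are $(1+\langle\bar z_e\bar z_{e'}\rangle_t)/n_\kappa$. Since
$(1+x)\ln(1+x)-x\le x^2$, the relative entropy of the planted trajectory
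with respect to the null one is at most
\[
\E\int_0^{1/\eta}\sum_{\kappa\text{ active}}\ \sum_{\text{free }e,e'}
\frac{\langle\bar z_e\bar z_{e'}\rangle_t^2}{n_\kappa}\,dt .
\]
Condition on the states outside the ball of radius $L$ around $e$. For a
typical $e$, almost all $e'$ lie outside this ball. The bound becomes
$C_\eta N(\iota_{r,L}+o(1))$. Here $\iota_{r,L}$ is the mean absolute
change, on the tree, in the law of an edge bit when the bits at distance
$L$ on one side are revealed. Deleting edges can only decrease this
quantity. As there is no reconstruction,
$\lim_L\limsup_r\iota_{r,L}=0$. For fixed $\eta$ the relative entropy is
thus at most $(o_r(1)+o(1))N$.

\emph{Counting.} Consider the planted law. By (\ref{ent}), w.h.p.\ the
prior probability of the true states multiplied by (\ref{LR}) is at most
$e^{-N(B(\rho)-o_r(1))}$. The likelihood ratio of the trajectory alone is
at least $1/N$ with probability at least $1-1/N$. So w.h.p.\ the true
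states have posterior probability at most $e^{-N(B(\rho)-o_r(1))}$, and
they contain $o_r(1)N$ flips. It follows that w.h.p.\ the partial matching
is compatible with at least $e^{N(B(\rho)-o_r(1))}$ choices of states
having that few flips.

By the relative entropy bound, this event, together with the bound on the
number of free half--edges, has null probability at least $e^{-o_r(1)N}$.
Complete the matching, and read an assignment from the states of the
variables. A clause can be violated only at a flip or at a half--edge left
free. The states are determined by the assignment, the positions of the
flips and the bits of the free half--edges. So, with probability at least
$e^{-o_r(1)N}$,
\[
N^{-1}\ln Z_\beta\ge B(\rho)-o_r(1)-o_\eta(1).
\]
Use (\ref{azuma}), and let $r\to\infty$ and then $\eta\to0$. This proves
(\ref{soft}).

\emph{Hard constraints.} We repair violated clauses by a variant of the
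pure literal pursuit of \cite{PULP}. An \emph{autarky} is a consistent set
of literals such that every clause containing the negation of a member
also contains a member. Making an autarky true never violates a satisfied
clause. Autarkies survive the deletion of clauses. We may therefore look
for them in a Poisson formula of slightly larger density, which contains
ours w.h.p.

Take a clause $c$. From its first literal, run the block exploration of
Lemma \ref{exist} in the rest of the formula. Until a variable is met
twice, this is the exploration of the tree with uniformly labelled nodes.
If no variable is met twice, the repair set is an autarky satisfying $c$.
Otherwise stop, and start again from the second literal of $c$, counting
all variables seen so far as already met. The sizes of the two tree
explorations have bounded fourth moments, so both attempts fail with
probability $O(N^{-2})$. Hence, with probability at least $1-C/K-o(1)$,
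every clause $c$ is satisfied by an autarky of some size $S_c$, and
$\sum_cS_c^2\le KN$.

Take $K=\eta^{-1/2}$. An assignment violating at most $\eta N$ clauses
becomes a solution when their autarkies are made true one after another.
By the Cauchy--Schwarz inequality, at most $\eta^{1/4}N$ variables change.
The number of such assignments is thus at most $Ze^{o_\eta(1)N}$. For
$\beta=\eta^{-1}\ln2$, all other assignments contribute at most $1$ to
$Z_\beta$. Combining this with (\ref{soft}) and (\ref{azuma}), and letting
$\eta\to0$, proves the proposition. \qed

\end{document}
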